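# STRICT AND ASYMPTOTIC FDR CONTROL FOR CORRELATION COEFFICIENTS ALONG THE OPTIMAL REJECTION CURVE

Claude

*Autonomous unpublished manuscript*

We study the simultaneous testing of all correlation coefficients of a $k$-variate normal distribution from $N$ observations. We first construct a randomized procedure which controls the false discovery rate (FDR) for every $k$, every $N\ge5$ and every correlation matrix $\Sigma$. We compare it with a step-up test based on the asymptotically optimal rejection curve (AORC) of Finner, Dickhaus and Roters, run at a prescribed level arbitrarily close to, but below, the nominal one. The new procedure retains all but a vanishing fraction of that test's discoveries, provided that their number diverges, the largest eigenvalue $\|\Sigma\|$ is $o(k)$, and $(\log k)^9=o(N)$. We also answer the question of these authors whether the AORC itself works for correlation coefficients. Procedures based on it which have a step-up part control the FDR asymptotically if $\|\Sigma\|=o(k)$ and $(\log k)^5=o(N)$, with no assumption on sparsity or on the signals. The eigenvalue condition cannot be relaxed to $\|\Sigma\|\le ck$ for any $c>0$.

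**1. Introduction.** A correlation network is commonly estimated by testing all hypotheses $\rho_{ab}=0$ and applying the linear step-up (LSU) procedure of [1]. The joint law of the $p$-values depends on the unknown matrix which is being tested, and the positive dependence theory of [2] is not known to apply. Nor does asymptotic normality justify the practice, since the LSU procedure can exceed its level for correlated two-sided normal tests [5, 13]. The correction in [2] for arbitrary dependence is valid, but it divides the level by about $2\log k$.

For independent $p$-values, Finner, Dickhaus and Roters [6] derived the AORC, which improves on the LSU procedure and is asymptotically optimal among fixed rejection curves. They left open whether it works for correlation coefficients. Two questions arise: when is the AORC valid in this problem, and can its power be had together with a finite-sample guarantee for every $\Sigma$?

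The closest results on the first question are due to Cai and Liu [4] and, for partial correlations, to Liu [15]. They prove asymptotic FDR control for truncated LSU-type procedures. They allow nonnormal data and $k>N$, respectively, but assume sparsity and a growing number of strong signals. Liu remarks that the latter assumption might be dispensable. Removing it is delicate, because convergence of the empirical distribution of the null $p$-values does not imply FDR control [9].

For the second question, the natural tool is conditional calibration [7] in its $e$-value form [12, 17]. It needs a statistic given which a null $p$-value has a known law. Sufficiency supplies one for partial correlations when $N>k$. But $\rho_{ab}=0$ defines a curved exponential family, and sufficiency is then of no help.

We use two ideas. First, at the cost of two degrees of freedom, the sample can be made exactly independent of one null correlation coefficient while the rest of the matrix is nearly preserved. Second, appreciable dependence between correlation tests is always caused by large correlations. These are discovered, and they raise the threshold to a range where the dependence averages out.

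Section 2 fixes the notation. Section 3 constructs the new procedure and proves strict FDR control. Section 4 provides a normal approximation. Section 5 determines when the AORC is valid, and Section 6 shows that the new procedure attains its power. Section 7 contains concluding remarks.

**2. Notation and preliminaries.** We observe $N$ independent normal vectors with unknown mean and positive variances. By scale invariance we may assume that their covariance matrix $\Sigma=(\rho_{ab})$ has unit diagonal. It may be singular. After removing the mean, the data form a $d\times k$ matrix $X$ with independent $N(0,\Sigma)$ rows, where $d=N-1$. Its columns are $X_a$, and $W=X^\top X$.

There are $n=k(k-1)/2$ pairs $e=\{a,b\}$. Of these, $n_0=\zeta n$ are null, that is, $\rho_e=0$. The sample correlation $r_e$ has the exact $p$-value $p_e=T(|r_e|)$, where $T$ is the two-sided tail function of the density proportional to $(1-x^2)^{(d-3)/2}$. Put
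$$F(t)=\frac1n\sum_e\mathbf 1\{p_e\le t\},\qquad F_0(t)=\frac1n\sum_{e\text{ null}}\mathbf 1\{p_e\le t\},\qquad v=\frac1{k^2}\sum_{a,b}\rho_{ab}^2 .$$
Since $(\|\Sigma\|/k)^2\le v\le\|\Sigma\|/k$, the conditions $v\to0$ and $\|\Sigma\|=o(k)$ are equivalent. With $R$ rejections, $V$ of them false, $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

The AORC is $f_\alpha(t)=t/(\alpha+(1-\alpha)t)$. Note that
$$x\ge f_\alpha(t)\iff t(1-x)\le\alpha x(1-t).\tag{2.1}$$

Let $c_j=h(j/n)$ be critical values. The step-up-down test of order $\ell_n$ starts at rank $\ell_n$. If $p_{\ell_n:n}>c_{\ell_n}$, then $R$ is the largest $j<\ell_n$ with $p_{j:n}\le c_j$, or zero if there is none. Otherwise $R$ is the largest $j$ such that $p_{i:n}\le c_i$ for all $\ell_n\le i\le j$. The $R$ smallest $p$-values are rejected.

We denote by $\mathcal C$ the class of such tests which satisfy:

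(C1) $h$ is continuous and nondecreasing, $h\le f_\alpha^{-1}$, and $h(x)/x\to\alpha$ as $x\downarrow0$.

(C2) $\liminf\ell_n/n>0$, and either $h(1)<1$ or $\limsup\ell_n/n<1$.

This class contains the LSU procedure and the procedures in Examples 3.1–3.3 of [6], except for the pure step-down test.

We shall use Gebelein's inequality; see [11]. If two standard normal vectors are jointly normal with a cross-covariance matrix of operator norm $\sigma$, then square integrable functions of them have correlation at most $\sigma$ in modulus. For even functions the bound is $\sigma^2$, because their Hermite expansions have no linear term.

**3. A procedure with strict FDR control.** We want to compute a threshold for $p_e$ from data which are independent of $p_e$. Deleting the variables $a$ and $b$ is not enough, since other variables may be near copies of them. Regressing them out changes the correlations to be tested. However, the estimated regression coefficients depend on $r_e$ only through their variances, and these can be equalized by adding noise. The use of added noise to create independence is familiar from data fission [14]. Here the noise must have an unknown covariance matrix, so we take it from the residuals.

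Fix $\kappa\in(0,1)$, let $d\ge4$ and suppose $|r_e|<\kappa$. With $U_a=X_a/|X_a|$, put
$$u_\pm=(U_a\pm U_b)/\sqrt{2(1\pm r_e)}.$$
Extend $u_+,u_-$ to an orthonormal system $u_+,u_-,w_+,w_-$, as a measurable function of $(U_a,U_b)$. Let $Q$ be the projection on its orthogonal complement. Define the row vectors
$$y_\pm=\frac{u_\pm^\top X}{\sqrt{1\pm r_e}}+\Big(\frac1{1-\kappa}-\frac1{1\pm r_e}\Big)^{1/2}w_\pm^\top X$$
and the matrices
$$W_e(s)=(1+s)\,y_+^\top y_++(1-s)\,y_-^\top y_-+X^\top QX,\qquad |s|<\kappa.\tag{3.1}$$
The pair $e$ has sample correlation $s$ in $W_e(s)$.

LEMMA 3.1. *If $\rho_e=0$, then conditionally on $|r_e|<\kappa$ the function $W_e(\cdot)$ is independent of $r_e$, whatever $\Sigma$ is.*

PROOF. Let $\rho_{a\cdot}$ denote row $a$ of $\Sigma$. Then $X=X_a\rho_{a\cdot}+X_b\rho_{b\cdot}+\Xi$, where $\Xi$ is independent of $(X_a,X_b)$ and has independent $N(0,\Sigma')$ rows for some $\Sigma'$. We have
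$$u_\pm^\top X_a=|X_a|\sqrt{(1\pm r_e)/2},\qquad u_\pm^\top X_b=\pm|X_b|\sqrt{(1\pm r_e)/2}.$$
Hence, given $(X_a,X_b)$,
$$y_\pm\sim N\Big(\frac{|X_a|\rho_{a\cdot}\pm|X_b|\rho_{b\cdot}}{\sqrt2},\ \frac{\Sigma'}{1-\kappa}\Big),$$
and $X^\top QX$ is Wishart with $d-4$ degrees of freedom and scale $\Sigma'$. The three are conditionally independent, because they use orthogonal directions in $\mathbb R^d$. Their conditional law therefore depends only on $(|X_a|,|X_b|)$, which is independent of $r_e$. □

Now fix $0<\alpha_1<\alpha<1$ and $\lambda\in[0,1)$. Put $\beta=(\alpha-\alpha_1)/3$ and $\alpha_2=\alpha-2\beta$, and determine $\kappa$ by
$$n(1-\kappa^2)^{(d-1)/2}=\beta.$$
For a level $\xi$, let
$$g_\xi(t)=\frac{t}{\xi+(1-\xi)\min(t,\lambda)},\qquad \tau_\xi(W)=\max\{t\ge0:F(t)\ge g_\xi(t)\},$$
where $F$ is computed from the correlations in $W$. Thus $g_\xi$ is the AORC on $[0,\lambda]$, continued linearly as in Example 3.2 of [6], and $\tau_\xi$ is the threshold of the corresponding step-up test. The choice $\lambda=0$ gives the LSU procedure.

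The *calibrated procedure* consists of four steps.

1. Draw $\xi$ uniformly from $[\alpha_1,\alpha_2]$, independently of the data.
2. If $|r_e|\ge\kappa$, put $E_e=\infty$. Otherwise put, for $u>T(\kappa)$,
$$\tau_e(u)=\frac{\alpha_1}{n}\vee\tau_\xi\big(W_e(\operatorname{sgn}(r_e)T^{-1}(u))\big),\qquad E_e=\frac1{\tau_e(p_e)}\mathbf 1\Big\{\int_{T(\kappa)}^{p_e}\frac{du}{\tau_e(u)}\le1\Big\}.$$
3. Compute
$$\hat v=\Big(\frac1k\Big(\sum_{a,b}r_{ab}^2\Big)^{1/2}+2\kappa\Big)^2,\qquad \hat\zeta=1\wedge\inf_{0\le t<1}\frac{1-F(t)+(2\hat v/\beta)^{1/3}}{1-t}.$$
4. Reject the largest set $D$ of pairs such that $E_e\ge n\hat\zeta/(\alpha_2|D|)$ for all $e\in D$.

The sets described in step 4 are closed under unions, so a largest one exists. This step is the e-BH rule of [17]. Step 2 follows the calibration principle of [7, 12]. Step 3 is a confidence bound of the type studied in [8], whose error probability is paid for as in [3].

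THEOREM 3.1. *For all $k\ge2$, $N\ge5$ and $\Sigma$, the calibrated procedure satisfies $\mathrm{FDR}\le\alpha$.*

PROOF. Assume $n_0>0$. For a given pair, write $(X_a,X_b)=G(\theta_a,\theta_b)$, where $G$ is a standard normal $d\times2$ matrix and $\theta_a,\theta_b$ are unit vectors with inner product $\rho_e$. Then $G^\top G$ is proportional to $I+H$ with $\operatorname{tr}H=0$. By the Wishart eigenvalue density [16], $\|H\|$ has density proportional to $x(1-x^2)^{(d-3)/2}$. Hence $P(\|H\|\ge\kappa)=\beta/n$. From
$$r_e=\frac{\rho_e+\theta_a^\top H\theta_b}{\sqrt{(1+\theta_a^\top H\theta_a)(1+\theta_b^\top H\theta_b)}}$$
we get $|\rho_e|\le|r_e|+2\|H\|$. If $\rho_e=0$, then in the basis $\theta_a,\theta_b$,
$$r_e^2=H_{12}^2/(1-H_{11}^2)\le H_{11}^2+H_{12}^2=\|H\|^2.$$
So, outside an event of probability $\beta$, we have $\hat v\ge v$ and $|r_e|<\kappa$ for all null pairs.

For null pairs $e,e'$, Gebelein's inequality for even functions bounds the covariance of $\mathbf 1\{p_e\le t\}$ and $\mathbf 1\{p_{e'}\le t\}$ by $t(1-t)\sum_{a\in e,a'\in e'}\rho_{aa'}^2$. Summation gives $\operatorname{Var}F_0(t)\le4vt(1-t)$, and therefore
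$$\mathbb E\int_0^1(F_0(t)-\zeta t)^2dt\le 2v/3.$$
If $F_0(t)-\zeta t\ge x>0$ at some $t$, then $t+x\le1$, and monotonicity of $F_0$ shows that the integral is at least $x^3/3$. Thus, outside a second event of probability $\beta$,
$$\sup_t\,(F_0(t)-\zeta t)\le(2v/\beta)^{1/3}.$$
Since $\zeta(1-t)\le1-F(t)+F_0(t)-\zeta t$, we have $\hat\zeta\ge\zeta$ outside the two events. There, step 4 yields
$$\mathrm{FDP}\le\frac{\alpha_2}{n_0}\sum_{e\text{ null}}E_e\mathbf 1\{|r_e|<\kappa\}.$$

Let $e$ be null and condition on $|r_e|<\kappa$. By Lemma 3.1 and symmetry, $p_e$ is uniform on $(T(\kappa),1]$ and independent of the function $\tau_e$. With $J(u)=\int_{T(\kappa)}^u du'/\tau_e(u')$, we obtain
$$\mathbb E[E_e;|r_e|<\kappa]=\mathbb E\int_{T(\kappa)}^1\mathbf 1\{J(u)\le1\}\,dJ(u)\le1.$$
Consequently $\mathrm{FDR}\le\alpha_2+2\beta=\alpha$. □

The proof applies to every fixed $\xi$ as well. Randomization is used only in the power analysis.

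**4. Strong pairs and a normal approximation.** From now on $k\to\infty$, and $N$ and $\Sigma$ may depend on $k$. Put
$$L=\log k,\qquad \omega=\sqrt{L/d},\qquad \eta=\omega L+1/k.$$
We assume $L^5=o(N)$, so that $\eta L\to0$. The letters $c,C$ denote positive constants.

For any bounded number of variables, the entries of $W/d$ have the form $\theta_a^\top(I+H)\theta_b$. Here $\theta_a^\top\theta_b=\rho_{ab}$, and $d(I+H)$ is a standard Wishart matrix of bounded dimension. By Bernstein's inequality, for every $K$ there is a $C$ with $P(\|H\|>C\omega)\le n^{-K}$. In particular, with probability tending to one,
$$\max_{a,b}\big(|W_{ab}/d-\rho_{ab}|+|r_{ab}-\rho_{ab}|\big)\le C\omega.\tag{4.1}$$
Let $\bar\Phi$ be the standard normal tail function and $z(t)=\bar\Phi^{-1}(t/2)$. Expansion of the null density gives
$$T(x)=(1+O(\omega L))\,2\bar\Phi(\sqrt d\,x)\qquad\text{for }x=O(\omega).\tag{4.2}$$

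Fix a sufficiently large constant $A$. Call $e$ *strong* if $|\rho_e|\ge A\omega$ and *weak* otherwise, and let $m$ be the number of strong pairs. On the event (4.1), all strong pairs have $p_e\le n^{-3}$. Hence every test in $\mathcal C$ satisfies
$$P(R\ge m)\to1.\tag{4.3}$$

Let $S_a$ consist of $a$ and all variables forming a strong pair with $a$. Two pairs are *linked* if they can be written as $e=\{a,b\}$ and $e'=\{a',b'\}$ with $a'\in S_a$ and $b'\in S_b$. Put
$$\gamma_{ee'}=\rho_{aa'}\rho_{bb'}+\rho_{ab'}\rho_{ba'}.$$
If $e$ and $e'$ are not linked, then $|\gamma_{ee'}|\le2A\omega$.

For the weak pairs, let $Z_e$ be jointly normal with means $\sqrt d\rho_e$, unit variances and correlations $\gamma_{ee'}/\sqrt{(1+\rho_e^2)(1+\rho_{e'}^2)}$. Put $p_e^*=2\bar\Phi(|Z_e|)$. Its distribution function $P_e$ is concave, and $P_e(t)\ge t$.

LEMMA 4.1. *Fix $q$ and $K$. The following hold uniformly over weak pairs $e,e_1,\dots,e_q$ and thresholds $t,t_1,\dots,t_q$.*

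(i) *We have*
$$P(p_{e_i}\le t_i\ \forall i)\le(1+C\eta)P(p^*_{e_i}\le(1+C\eta)t_i\ \forall i)+Cn^{-K},$$
*and the same holds with $p$ and $p^*$ interchanged.*

(ii) *If $e$ is linked with none of the $e_i$, then $P(p_e\le t,\ p_{e_i}\le t_i\ \forall i)$ lies between the two values*
$$(1\pm C\eta)P_e(t)\,P(p_{e_i}\le(1\pm C\eta)t_i\ \forall i)\pm Cn^{-K}.$$

PROOF. In dimension $q'\le2q$, the density of $H$ is proportional to
$$\det(I+H)^{(d-q'-1)/2}\exp(-d\operatorname{tr}H/2).$$
On $\|H\|\le C\omega$ this equals $\exp(-d\operatorname{tr}H^2/4+O(\eta))$. Let $\Gamma$ be the symmetric normal matrix with density proportional to $\exp(-\operatorname{tr}\Gamma^2/4)$. The densities of $\sqrt dH$ and $\Gamma$ then have ratio $1+O(\eta)$, outside a set of probability $O(n^{-K})$ under either law.

Off this set, a weak pair satisfies
$$\sqrt d\,r_e=\sqrt d\rho_e+\theta_a^\top\sqrt dH\theta_b+O(\sqrt d\,\omega^2).$$
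The variables $\theta_a^\top\Gamma\theta_b$ have covariances $\gamma_{ee'}$. All scores are $O(\sqrt L)$. By (4.2), the remainder and the standardization therefore change a $p$-value by a factor $1+O(\eta)$. This proves (i).

For (ii), regress each $Z_{e_i}$ on $Z_e$. The coefficients are $O(\omega)$. Replacing $Z_e$ in these regressions by an independent copy produces a vector with the same law which is independent of $Z_e$. Outside an event of probability $O(n^{-K})$, each $p^*_{e_i}$ changes by a factor $1+O(\omega L)$. Now apply (i) and the concavity of $P_e$. □

**5. Validity of the AORC for correlation tests.** The next lemma gives a law of large numbers down to thresholds of order $m/n$. By (4.3), this is the range in which the procedures operate.

LEMMA 5.1. *If $v\to0$ and $L^5=o(N)$, then for all $c,\varepsilon>0$,*
$$\lim_{M\to\infty}\limsup_{k\to\infty}P\big(|F_0(t)-\zeta t|>\varepsilon t\text{ for some }t\in[c(m\vee M)/n,1]\big)=0.$$

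PROOF. Let $t\ge1/n$ and let $e,e'$ be null. By Lemma 4.1 and Gebelein's inequality, $P(p_e\le t,p_{e'}\le t)$ is at most $(1+C\eta)t^2$, plus $2|\gamma_{ee'}|t$ if the pairs are linked. There are at most $(k+2m)^2$ linked combinations. Also,
$$\sum_{e,e'}|\gamma_{ee'}|\le\Big(\sum_{a,b}|\rho_{ab}|\Big)^2\le k^4v.$$
So the sum of $|\gamma_{ee'}|$ over linked null pairs is at most $\min\{(k+2m)^2,k^4v\}\le Cn(1+m\sqrt v)$. It follows that
$$\frac{\operatorname{Var}F_0(t)}{t^2}\le C\Big(\eta+\frac{1+m\sqrt v}{nt}\Big).$$

Apply Chebyshev's inequality on a geometric grid which starts at $c(m\vee M)/n$ and has a fixed ratio close to one. The grid has $O(L)$ points, so the probabilities sum to $O(\eta L+1/M+\sqrt v)$. Monotonicity of $F_0$ covers the points in between. □

THEOREM 5.1. *Suppose $\|\Sigma\|=o(k)$ and $(\log k)^5=o(N)$. Then every test in $\mathcal C$ satisfies*
$$\limsup_{k\to\infty}\mathrm{FDR}\le\alpha.$$
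*Moreover, for every $\varepsilon>0$,*
$$\lim_{M\to\infty}\limsup_{k\to\infty}P(\mathrm{FDP}>\alpha+\varepsilon,\ R>M)=0.\tag{5.1}$$

PROOF. *Step 1: Many rejections.* If $h(1)<1$, let $x_1=1$. Otherwise choose $x_1<1$ close to one and larger than $\limsup\ell_n/n$. Put $j=\min\{R,\lceil x_1n\rceil\}$, $x=j/n$ and $t=c_j$. Then $F(t)\ge x\ge f_\alpha(t)\ge t$, and $t$ stays away from one.

By (C1), $h(x)\ge cx$. Together with (4.3), this shows that Lemma 5.1 applies at $t$ when $R>M$. It gives
$$\zeta(1-t)\le1-x+\varepsilon t,\qquad F_0(t)\le(\zeta+\varepsilon)t.$$
By (2.1), $F_0(t)\le(\alpha+\varepsilon/(1-t))x$. As $V\le nF_0(t)+R-j$, we get
$$\mathrm{FDP}\le\alpha+\varepsilon/(1-t)+1-x_1.$$
This proves (5.1). It also proves the FDR bound whenever $R\to\infty$ in probability.

We may argue along subsequences. By (4.3), it remains to treat constant $m$, and we may assume that $\zeta$ converges.

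*Step 2: Reduction to bounded counts.* Let $Y(t)$ count the weak pairs with $p_e\le t$, and put $\mu(t)=\sum P_e(t)$. Each pair is linked with at most $b_0=(m+1)^2$ pairs. For $t\ge c/n$, Lemma 4.1 gives
$$\mathbb E(Y(t)-\mu(t))^2\le C\mu(t)+C\eta\mu(t)^2.$$
Since $\mu$ is concave and $\mu(t)\ge(n-m)t$, the grid argument yields
$$\lim_{M\to\infty}\limsup_{k\to\infty}P\Big(\sup_{M/n\le t\le1}|Y(t)/\mu(t)-1|>\varepsilon\Big)=0.\tag{5.2}$$

If $\mu(1/n)\to\infty$, then $R\ge Y(c_1)\to\infty$ in probability, and we are done. Otherwise we may assume that $\mu(x/n)\to\Lambda(x)$ for all $x>0$, where $\Lambda$ is finite and concave.

*Step 3: A Poisson limit.* Related limits are used for correlation screening in [10]. Call a weak pair *special* if it shares a variable with a strong pair or if $P_e(1/n)>1/k$. Call it *ordinary* otherwise. There are $O(k)$ special pairs, and an ordinary pair is linked only with itself.

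Any $y$ pairs contain at least $(y-qb_0)_+^q$ ordered $q$-tuples of mutually unlinked pairs. Thus Lemma 4.1(ii) implies
$$\limsup_k\mathbb E\,(Y(x/n)-qb_0)_+^q\le\Lambda(x)^q\qquad\text{for all }q.$$
All moments of the counts are therefore bounded. Their limit laws have exponential tails and are determined by their moments. Pass to a subsequence along which the special counts at $c_1,c_2,\dots$ converge jointly in law and the mean functions of the ordinary null and nonnull counts converge.

Consider a mixed moment which is factorial in the ordinary counts. By Lemma 4.1(ii), each ordinary pair splits off its marginal probability, and these probabilities tend to zero uniformly. Changing the remaining thresholds by factors $1\pm C\eta$ affects $O(\eta)$ pairs in expectation. By the moment bounds, this does not alter the limit.

Hence the ordinary null and nonnull counts at $c_j\sim\alpha j/n$ converge to two Poisson processes evaluated at $\alpha j$. These are independent of each other and of the special counts. The null process has constant rate $\lim\zeta\le1$. The expected number of special null pairs below $c_j$ tends to zero.

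Next, the special pairs contribute only $o(x)$ to $\Lambda(x)$ as $x\to\infty$. To see this, note that the normal density at its $y$-quantile is a concave function of $y$, bounded by $y\sqrt{2\log(1/y)}$. Together with $-t z'(t)\le1/z(t)$, this gives
$$tP_e'(t)\le P_e(t)\sqrt{2\log(2/P_e(t))}\,/z(t).$$
Let $\mu_s$ be the sum of $P_e$ over the special pairs. Where $\mu_s(t)\ge1$, Jensen's inequality yields $t\mu_s'(t)/\mu_s(t)\le\sqrt{2\log(Ck)}/z(t)$. At $t=x/n$ this bound tends to $1/\sqrt2$. So the limit of $\mu_s(x/n)$ is $O(x^{3/4})$.

*Step 4: Conclusion.* Put $s=\lim_{x\to\infty}\Lambda(x)/x$.

Suppose first that $s\ge1/\alpha$. The limiting mean function of all ordinary pairs is concave with asymptotic slope $s$. Their limiting counts at $\alpha j$ therefore dominate a random walk with Poisson increments of mean one. By recurrence, this walk is at least $j$ for infinitely many $j$. By (C2), $R\to\infty$ in probability, and Step 1 applies.

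Now suppose that $s<1/\alpha$. Concavity, (C1) and (5.2) exclude $nF(c_j)\ge j$ for $M<j\le x_0n$, with probability close to one, if $x_0$ is small and $M$ is large.

To treat larger ranks, note that $nP_e(1/n)\to\infty$ uniformly over pairs with $\sqrt d|\rho_e|\ge\varepsilon$. Since $\mu(1/n)$ is bounded, the proportion of such pairs tends to zero for every $\varepsilon>0$. Thus $F(t)\to t$ uniformly in probability. As $x-h(x)$ is bounded away from zero on $[x_0,x_1]$, there is no crossing at these ranks either. Hence $R$ is bounded in probability.

On $\{R\le M\}$ the test coincides with the step-up test using only $c_1,\dots,c_M$. Let $R^+$ be the number of rejections of this test in the limit model, after adding a point at zero. By the Palm formula for the independent null Poisson process, its limiting FDR is
$$\sum_{j=1}^M\frac{\alpha j\lim\zeta}{j}\,P(R^+=j)\le\alpha.$$
Letting $M\to\infty$ completes the proof. □

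The eigenvalue condition is sharp for the AORC.

THEOREM 5.2. *Consider a test in $\mathcal C$ with $h=f_\alpha^{-1}$ near zero, and let $N\to\infty$. For every $c>0$ there are nonsingular correlation matrices with $\|\Sigma\|\le ck$ for large $k$ and $\liminf\mathrm{FDR}>\alpha$.*

PROOF. Divide the variables into $K$ independent groups of nearly equal size, with correlation one within each group. Then $\|\Sigma\|/k\to1/K$. In the limit, a proportion $1/K$ of the $p$-values is zero. The others form $\nu=K(K-1)/2$ blocks of mass $\zeta/\nu$, where $\zeta=1-1/K$. The $p$-values of these blocks are independent and uniform. We work in this limit, in which the decisions are almost surely continuous.

Take $x_1$ as in the previous proof. Choose $0<x_0<\liminf\ell_n/n$ such that $h=f_\alpha^{-1}$ on $[0,x_0]$. Let $F_1$ be obtained from $F$ by moving the first block to zero, and let $\mathcal G$ be the event that $F_1(h(x))<x$ on $[x_0,x_1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $1-P(\mathcal G)$ is exponentially small in $\nu$.

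Put $x^*=\max\{x\le x_0:F_1(h(x))\ge x\}$. On $\mathcal G$, the first block is rejected exactly when its $p$-value is at most $h(x^*)$, and the proportion of rejections is then $x^*$. By symmetry,
$$\mathrm{FDR}\ge\alpha\zeta\,\mathbb E\big[(1-(1-\alpha)x^*)^{-1};\mathcal G\big].$$

The process $(1-F_1(t))/(1-t)$ is a nonnegative martingale starting at $\zeta(1-1/\nu)$. Let $\sigma$ be the first time at which $F_1\le f_\alpha$. On $\mathcal G$ we have $F_1(\sigma)=f_\alpha(\sigma)\le x^*$, and the martingale at $\sigma$ equals $1-(1-\alpha)f_\alpha(\sigma)$. Optional stopping at $\sigma\wedge h(x_0)$ gives
$$\mathbb E[1-(1-\alpha)x^*;\mathcal G]\le\zeta(1-1/\nu).$$
By the Cauchy–Schwarz inequality, $\mathrm{FDR}\ge\alpha P(\mathcal G)^2\nu/(\nu-1)$. This exceeds $\alpha$ for all large $K$.

Finally, for each $k$, mixing $\Sigma$ with a sufficiently small multiple of the identity changes the FDR arbitrarily little. □

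REMARK 5.1. The AORC remains optimal in the setting of Theorem 5.1. Let $\zeta\in(\alpha,1)$. Give a proportion $\sqrt{1-\zeta}$ of the variables the common correlation $\sqrt\omega$, and let the others be independent. Then $v\to0$, and Lemma 5.1 gives $F(t)\to1-\zeta+\zeta t$ for $t>0$. These are the Dirac-uniform limits, so the optimality argument of Theorem 5.5(i) in [6] applies.

**6. Asymptotic power of the calibrated procedure.** Let $\tau_1=\tau_{\alpha_1}(W)$ and $D_1=\{e:p_e\le\tau_1\}$. These are the threshold and the discoveries of the step-up test based on the AORC at level $\alpha_1$. Recall that $\alpha_1$ may be chosen arbitrarily close to $\alpha$.

THEOREM 6.1. *Suppose $\|\Sigma\|=o(k)$, $(\log k)^9=o(N)$ and $|D_1|\to\infty$ in probability. Then the set $\hat D$ rejected by the calibrated procedure satisfies*
$$|D_1\setminus\hat D|/|D_1|\to0\qquad\text{in probability}.$$

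PROOF. Statements about the data below hold with probability tending to one.

*Step 1: The matrices $W_e(s)$.* We have $\kappa\le3\omega$ for large $k$. Given $(X_a,X_b)$, each $w_\pm^\top X_{a'}$ is centered normal with variance at most one. So all these variables are $O(\sqrt L)$ simultaneously. By (4.1),
$$u_\pm^\top X_{a'}=\sqrt{d/2}\,(\rho_{aa'}\pm\rho_{ba'}+O(\omega)).$$
The coefficient of $w_\pm^\top X$ in $y_\pm$ is $O(\sqrt\omega)$. Substitution in (3.1) gives, uniformly in all indices and in $|r_e|,|s|<\kappa$,
$$d^{-1}(W_e(s)-W)_{a'b'}=(s-r_e)(\rho_{aa'}\rho_{bb'}+\rho_{ab'}\rho_{ba'})+O(\omega^{3/2}).$$
As $A$ is large, strong pairs have $p$-values at most $n^{-3}$ in every $W_e(s)$. The correlation of a weak pair $e'$ in $W_e(s)$ is
$$r_{e'}+(s-r_e)\gamma_{ee'}+O(\omega^{3/2}).\tag{6.1}$$
If $s=r_e$, or if $e'$ is not linked with $e$, the logarithm of its $p$-value therefore changes by at most $\Delta_0=CL\sqrt\omega$. Note that $\Delta_0L\to0$.

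*Step 2: Stability of the threshold.* Passing to subsequences, we may assume that $m/n\to0$ (the sparse case) or that $m/n$ has a positive limit (the dense case). Choose $j_k\ge m$ with $j_k\to\infty$ and $P(|D_1|\ge j_k)\to1$. Let $\varepsilon_k\to0$ sufficiently slowly, and put $B=\varepsilon_kj_k$. Put $\Delta=\Delta_0$ in the sparse case and $\Delta=\varepsilon_k\ge\Delta_0$ in the dense case.

Call $t$ *admissible* if
$$nF(t)\ge j_k\quad\text{and}\quad F(t)-B/n\ge\exp(\Delta)g_\xi(t).$$
The function $\log g_\xi(t)$ decreases in $\xi$ at a rate of at least $1-\lambda$. Hence $\tau_1$ is admissible. Let $\tau^-$ be the largest admissible point, and put
$$\tau^+=\max\{t:F(t)\ge\exp(-\Delta)g_\xi(t)\}.$$
Then $\alpha_1j_k/n\le\tau_1\le\tau^-\le\tau^+$. We claim that
$$\tau^+/\tau^-\to1\quad\text{in probability}.\tag{6.2}$$

To prove this we average over the level, a device also used in [18]. If $\tau^-<t\le\tau^+$, then
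$$\exp(-\Delta)\le\sup_{u\ge t}F(u)/g_\xi(u)\le\exp(\Delta)+B/(nt).$$
Given the data, this confines $\xi$ to an interval of length $O(\Delta+B/(nt))$. Sum over a geometric grid which starts at $\alpha_1j_k/n$ and has any fixed ratio larger than one. The sum is $O(\Delta\log(2n/j_k)+\varepsilon_k)=o(1)$. So no grid point lies in $(\tau^-,\tau^+]$, which proves (6.2).

*Step 3: Most discoveries have $E_e\ge1/\tau^+$.* This is trivial if $|r_e|\ge\kappa$, so assume $|r_e|<\kappa$. Since $g_\xi(t)/t$ is nonincreasing, Step 1 with $s=r_e$ gives $\tau_e(p_e)\le\tau^+$. It therefore suffices to show that
$$\int_{T(\kappa)}^{p_e}du/\tau_e(u)\le1.\tag{6.3}$$
The strong pairs ensure that $\tau_e(u)\ge\alpha_1m/n$ for all $u$. So (6.3) holds whenever $p_e\le\alpha_1m/n$.

Let $t$ be admissible and $D=\{e:p_e\le t\}$. We show that (6.3) fails for only a proportion $o_P(1)$ of $D$, uniformly in $t$.

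Consider the sparse case. If $e\in D$ is linked with at most $B$ members of $D$, then every $W_e(s)$ has at least $|D|-B$ $p$-values not exceeding $t\exp(\Delta)$. Admissibility gives $\tau_e(u)\ge t\exp(\Delta)$ for all $u$, and (6.3) follows. The remaining pairs $e=\{a,b\}\in D$ are of two kinds.

First, suppose that one variable, say $b$, belongs to no strong pair. Then $b$ occurs in more than $B$ members of $D$, and $|S_a|>B$. The number of such pairs is at most
$$\frac{2|D|}{B}\cdot\frac{2m}{B-1}=O\Big(\frac{|D|}{\varepsilon_k^2j_k}\Big)=o(|D|).$$

Second, suppose that both variables belong to strong pairs. Then $4(|S_a|-1)(|S_b|-1)>B$. These pairs lie in a nonrandom set of size at most $8m^2/B\le8m/\varepsilon_k$. This is $o(|D|)$ if $|D|\ge m/\varepsilon_k^2$. Otherwise $t\le F(t)<m/(n\varepsilon_k^2)$, and a failure of (6.3) requires $e$ to be weak with
$$\alpha_1m/n<p_e<m/(n\varepsilon_k^2).$$
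The density of $|Z_e|$ is at most one. By Lemma 4.1(i), this event has probability at most
$$\frac{\log(1/(\alpha_1\varepsilon_k^2))}{z(m/(n\varepsilon_k^2))}+O(\eta).$$
Since $m/n\to0$, this is $o(\varepsilon_k)$ if $\varepsilon_k$ decreases slowly enough. The number of failures is thus $o_P(m)$, while $|D|\ge m$.

Now consider the dense case, and let $p_e>\alpha_1m/n$. We have $\sum_{a'}\rho_{aa'}^2\le\|\Sigma\|=o(k)$. Hence, for slowly decreasing $\varepsilon_k$, all but $B$ pairs $e'$ have all four correlations with $e$ bounded by $\varepsilon_k$ in modulus. For these pairs, $|\gamma_{ee'}|\le2\varepsilon_k^2$.

If $u\ge\varepsilon_k^2$, then (6.1) shows that the scores $\sqrt d\,r_{e'}$ of the weak ones among them change by
$$O\big(\varepsilon_k^2\sqrt{\log(1/\varepsilon_k)}+\sqrt{L\omega}\big)=o(\varepsilon_k).$$
As $t$ is bounded away from zero, we again obtain $\tau_e(u)\ge t\exp(\Delta)$. The integral in (6.3) is then at most $C\varepsilon_k^2+\exp(-\varepsilon_k)\le1$.

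*Step 4: The final rejection set.* We have $\hat v\to0$ by (4.1). Moreover, $F(\tau^-)\ge f_\xi(\tau^-)$, and $\tau^-$ is bounded away from one. Hence (2.1) and the definition of $\hat\zeta$ give
$$\hat\zeta\,\tau^-/F(\tau^-)\le\xi+o_P(1).$$
Let $D'=\{e:E_e\ge1/\tau^+\}$. Step 3 with $t=\tau^-$ shows that $|D'|\ge(1-o_P(1))nF(\tau^-)$. By (6.2),
$$n\hat\zeta\tau^+/|D'|\le\xi+o_P(1).$$
The right side is at most $\alpha_2$ with probability tending to one. Thus $D'\subseteq\hat D$. Step 3 with $t=\tau_1$ completes the proof. □

**7. Concluding remarks.** The eigenvalue condition is often implied by the outcome of the test. Since $v\le1/k+m/n+A^2\omega^2$, it follows from (4.3) that $v\to0$ whenever $R/n\to0$ in probability. If the reported network is sparse in this sense, Theorems 5.1 and 6.1 need no separate assumption on the dependence. Remark 5.1 shows that they also cover dense networks, where the AORC gains most over the LSU procedure.

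Theorem 5.1 extends to the exact tests of partial correlations. Replace $\Sigma$ by the standardized precision matrix, put $d=N-k+1$, and assume $(\log k)^5=o(d)$. The compression of an inverse standard Wishart matrix to a subspace of fixed dimension $q$ is inverse Wishart with $d+q-2$ degrees of freedom ([16], Theorem 3.2.11). Since $(I+H)^{-1}=I-H+O(\omega^2)$, Section 4 remains valid. The proof of Theorem 5.1 uses the model only through that section.

Our results have several limitations. Normality is used throughout, and we do not claim that the exponents 5 and 9 are the best possible. Theorem 3.1 holds for every $\Sigma$, but we prove no power statement when $\|\Sigma\|$ is of order $k$ or when the number of discoveries stays bounded. The calibrated procedure requires a family of $k\times k$ matrices for each pair, and we have not studied its efficient computation or its power in small samples. Finally, we have not treated pairwise comparisons of means, the other case mentioned in [6].
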